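\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ba}{\bar a}
\newcommand{\bA}{\bar A}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{\bf Distal Causal Excursion Effects: A Short Proof of Asymptotic Normality and Sandwich Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distal causal excursion effect (DCEE) measures how one treatment decision in a micro-randomized trial changes an end-of-study outcome. Qian (2025) showed that two estimators of its best linear approximation are asymptotically normal, with consistent sandwich variance estimators, even when the fitted outcome model has the wrong limit. That proof appeals to a general theory of two-stage Z-estimators. We give a short direct proof that starts from the causal assumptions. An exact linear identity isolates the error due to the fitted model, and a single estimate shows that this error is negligible when summed over a subsample. The full sample gives normality, and a random half of it then gives consistency of the sandwich. No compact parameter space, uniform law of large numbers or convergence rate is used, and the outcome needs only two moments.
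\end{abstract}

\section{Introduction}
\label{sec:introduction}

A micro-randomized trial (MRT) randomizes each participant at many decision points. Causal excursion effects describe the short-term consequences of these decisions \citep{boruvka2018}, and the distal causal excursion effect (DCEE) of \citet{qian2025} describes their consequences for a final outcome. The main theorem of that paper justifies Wald inference from two estimators, one of them cross-fitted, whatever the limit of the fitted outcome regression.

The original proof identifies the DCEE, checks that the estimating function has mean zero for every outcome model, and then invokes two general theorems of \citet{cheng2026}, cited there as Theorems 5.1 and 5.2 of the preprint. All of the asymptotic analysis lies in those theorems, which allow nonlinear estimating functions. Closer to our approach is the treatment of linear scores by \citet[Theorems 3.1 and 3.2]{chernozhukov2018}, which concerns cross-fitting and assumes more than two moments; see also \citet{shi2023} for proximal excursion effects. Without cross-fitting, the textbook route uses equicontinuity for normality \citep[Lemma 19.24]{vdv1998}. For the variance it needs a second result, a uniform law of large numbers for squares \citep[e.g.,][Lemma 2.10.14]{vdvw1996}.

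We need neither the general theory nor that second result. The estimating function is affine in the parameter, with a slope free of the outcome model. The theorem therefore reduces to two bounds on the errors $R_i$ caused by fitting that model:
\[
\sum_{i=1}^n R_i=o_P(\sqrt n),\qquad \sum_{i=1}^n |R_i|^2=o_P(n).
\]
The usual argument for the first bound applies equally to a subsample chosen by coin tosses. That gives the second bound, because a sum with random signs is unlikely to be negligible unless its sum of squares is.

The ingredients are classical. Identification is the change of measure of \citet{robins1986} and \citet{murphy2001}. The mean-zero property is the global robustness of \citet{cheng2026} and \citet{qian2025}. The conditional Chebyshev argument for cross-fitting appears in \citet{chernozhukov2018} and \citet{kennedy2020}. Random signs are a standard tool for empirical processes \citep{gine1984}, and the inequality we apply to them is due to \citet{paley1932}. Our contribution is to arrange these steps so that one estimate gives all the conclusions. Each step is proved below. Beyond elementary probability, we quote only the equicontinuity property of a Donsker class, and only for the estimator without cross-fitting.

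Section~\ref{sec:definition} sets up the estimand, Section~\ref{sec:estimators} states the theorem, and Section~\ref{sec:discussion} discusses the scope of the argument. The proof occupies Appendices~\ref{app:identification} and~\ref{app:normality}.

\section{DCEE Definition}
\label{sec:definition}

\subsection{Notation}

We observe independent copies $O_1,\ldots,O_n$ of $O=(X_1,A_1,\ldots,X_T,A_T,Y)\sim P_0$, with $T$ fixed. Here $X_t$ holds covariates, $A_t\in\{0,1\}$ is a treatment, and $Y$ is the distal outcome. Let $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$ and $\bA_t=(A_1,\ldots,A_t)$. The probabilities $p_t(a\mid H_t)=P(A_t=a\mid H_t)$ are known by design. One component of $X_t$ is an eligibility indicator $I_t$, and $p_t(0\mid H_t)=1$ when $I_t=0$.

We write $[n]=\{1,\ldots,n\}$ and use $\PP_n$ for the sample mean. The Euclidean or Frobenius norm is $|\cdot|$, and $\|g\|^2=\int |g|^2\,dP_0$. A fitted function is held fixed in this integral, so its norm is random.

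\subsection{The Distal Causal Excursion Effect}

Each $\ba\in\{0,1\}^T$ has a potential trajectory $O(\ba)=(X_1,a_1,X_2(a_1),\ldots,a_T,Y(\ba))$, with histories $H_t(\ba_{t-1})$. A policy selects one of these trajectories by drawing each treatment given the history so far, using random numbers independent of the potential outcomes.

For $z\in\{0,1\}$, the \emph{excursion} $(t,z)$ assigns treatment $zI_t$ at decision point $t$ and draws from $p_u$ at each $u\ne t$. Call its outcome $Y^{t,z}$. Let the moderator $S_t$ be a part of $H_t$. The two excursions share their draws before $t$, so they produce a common moderator value $S_t^\circ$. The DCEE is
\[
\tau(t,s):=\EE(Y^{t,1}-Y^{t,0}\mid S_t^\circ=s).
\]

\subsection{Causal Assumptions and Identification}

The causal assumptions are those of \citet{qian2025}.

\begin{asu}\label{asu:causal}
For every $t\in[T]$:
\begin{itemize}
\item[(i)] (Consistency.) Participants do not interfere with one another, $X_t=X_t(\bA_{t-1})$, and $Y=Y(\bA_T)$.
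\item[(ii)] (Positivity.) For a constant $c>0$, both $p_t(0\mid H_t)$ and $p_t(1\mid H_t)$ are at least $c$ whenever $I_t=1$.
\item[(iii)] (Sequential ignorability.) Given $H_t$, the treatment $A_t$ is independent of the collection $\{X_{t+1}(\ba_t),\ldots,X_T(\ba_{T-1}),Y(\ba):\ba\in\{0,1\}^T\}$.
\end{itemize}
\end{asu}

Define the signed weight
\[
W_t:=I_t\,\frac{(-1)^{1-A_t}}{p_t(A_t\mid H_t)},\qquad\text{so that } |W_t|\le I_t/c.
\]
We need only the weighting form of Qian's identification result, which we prove in Appendix~\ref{app:identification}.

\begin{lem}\label{lem:identification}
If Assumption~\ref{asu:causal} holds and $\EE|Y|<\infty$, then $\EE(W_t\mid H_t)=0$ and $\EE(W_tY\mid S_t)=\tau(t,S_t)$.
\end{lem}

\section{Robust Estimators for DCEE}
\label{sec:estimators}

Fix features $f_t=f(t,S_t)\in\mathbb R^p$ and weights $\omega(t)\ge0$ that sum to one. The target is
\begin{equation}\label{eq:target}
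\beta^\star:=\arg\min_{\beta\in\mathbb R^p}\sum_{t=1}^T\omega(t)\,\EE\big[\{\tau(t,S_t)-f_t^\top\beta\}^2\big].
\end{equation}
The DCEE need not be linear in $f_t$. An outcome model is a list $\mu=(\mu_1,\ldots,\mu_T)$ of functions with $\|\mu\|:=\max_t\|\mu_t(H_t,A_t)\|<\infty$. Qian's estimating function is
\begin{align*}
\phi(\beta,\mu)&:=\sum_{t=1}^T\omega(t)\big\{W_t(Y-m_t^\mu)-f_t^\top\beta\big\}f_t,\\
m_t^\mu&:=p_t(0\mid H_t)\,\mu_t(H_t,1)+p_t(1\mid H_t)\,\mu_t(H_t,0).
\end{align*}

\begin{algo}[Without cross-fitting]\label{algo:ncf}
Use the whole sample to obtain an estimate $\widehat\mu$ of the regressions $\EE(Y\mid H_t,A_t)$. Let $\widehat\phi_i(\beta)$ be the value of $\phi(\beta,\widehat\mu)$ at $O_i$. The estimator $\widehat\beta$ solves $\sum_i\widehat\phi_i(\beta)=0$.
\end{algo}

\begin{algo}[With cross-fitting]\label{algo:cf}
Split $[n]$ at random into equal folds $B_1,\ldots,B_K$, with $K$ fixed, and obtain $\widehat\mu_k$ from the observations outside $B_k$. For $i\in B_k$, let $\widehat\phi_i(\beta)$ be the value of $\phi(\beta,\widehat\mu_k)$ at $O_i$. The estimator $\widetilde\beta$ solves $\sum_i\widehat\phi_i(\beta)=0$.
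\end{algo}

Let $\mu'$ be a nonrandom outcome model, which will be the limit of the fits, and put
\[
\psi:=\phi(\beta^\star,\mu'),\qquad G:=\sum_{t=1}^T\omega(t)f_tf_t^\top,\qquad M:=\EE G,\qquad M_n:=\PP_nG.
\]
Since $\partial_\beta\phi=-G$, the asymptotic variance and the sandwich estimators of \citet{qian2025} take the form
\[
V:=M^{-1}\EE(\psi\psi^\top)M^{-1},\qquad
\widehat V(b):=M_n^{-1}\Big\{\frac1n\sum_{i=1}^n\widehat\phi_i(b)\widehat\phi_i(b)^\top\Big\}M_n^{-1},
\]
where $b$ is an estimate of $\beta^\star$. The original theorem does not list its regularity conditions. We use the following.

\begin{asu}[Regularity]\label{asu:regularity}
\leavevmode
\begin{itemize}
\item[(i)] $\EE Y^2<\infty$, $M$ is invertible, and $\max_t|f_t|\le C$ for a constant $C$.
\item[(ii)] (For Algorithm~\ref{algo:ncf} only.) A fixed $P_0$-Donsker class $\mathcal F$ contains the coordinates of $\psi$ and, with probability tending to one, those of $\phi(\beta^\star,\widehat\mu)$.
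\end{itemize}
\end{asu}

\begin{thm}[Asymptotic normality; \citealp{qian2025}]\label{thm:normality}
Let Assumptions~\ref{asu:causal} and~\ref{asu:regularity}(i) hold. The model $\mu'$ may differ from the true regression.
\begin{itemize}
\item[(a)] If $\|\widehat\mu-\mu'\|\pto0$ and Assumption~\ref{asu:regularity}(ii) holds, then $\sqrt n(\widehat\beta-\beta^\star)\dto N(0,V)$.
\item[(b)] If $\|\widehat\mu_k-\mu'\|\pto0$ for each $k\in[K]$, then $\sqrt n(\widetilde\beta-\beta^\star)\dto N(0,V)$.
\end{itemize}
In each case, $\widehat V(b_n)\pto V$ for every random sequence $b_n\pto\beta^\star$.
\end{thm}

The last assertion covers the cross-fitted sandwich evaluated at $\widetilde\beta$. It also covers evaluation at a consistent $\widehat\beta$, which is how the formula is printed in the original.

\begin{rmk}[The regularity conditions]
When \citet[Theorem 3.5]{cheng2026} apply their theory to excursion effects, their conditions include a compact parameter space, bounded data, an invertible derivative, and bounded fits lying in a Donsker class. Assumption~\ref{asu:regularity} drops compactness and the bounds on the outcome and the fits. Appendix~\ref{app:extensions} treats unbounded features as well.

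Part (ii) holds when the functions $\widehat\mu_t(\cdot,a)$ lie in uniformly bounded Donsker classes. Indeed, each coordinate of $\phi(\beta^\star,\mu)$ is a fixed square-integrable function plus a sum of the $\mu_t(\cdot,a)$ times fixed bounded functions. Such products and sums of uniformly bounded Donsker classes are Donsker \citep[Section 2.10]{vdvw1996}, and translating by or adjoining a square-integrable function preserves the property.
\end{rmk}

\begin{ex}[Assumption~\ref{asu:regularity}(ii) cannot simply be omitted]
Take $T=1$, $I_1=f_1=1$ and $Y=A_1$, where $A_1$ is a fair coin independent of a covariate that is uniform on $[0,1]$. Then $\beta^\star=1$. Let $\widehat\mu_1(x,a)=Y_i$ if $x$ is the covariate of participant $i$, and let it be zero elsewhere. This fit has $\|\widehat\mu\|=0$, so it converges to $\mu'=0$. But $Y-m_1^{\widehat\mu}$ vanishes on the sample, and $\widehat\beta=0$ almost surely.
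\end{ex}

\section{Discussion}
\label{sec:discussion}

The proof uses three properties of $\phi$. It is affine in $\beta$ with a slope free of $\mu$, it has mean zero at $\beta^\star$ for every $\mu$, and it is continuous in $\mu$ in $L_2$. The same argument applies to other estimating functions with these properties. It does not replace the theory of \citet{cheng2026} for nonlinear equations, such as those arising from a log link. Like the original theorem, it assumes known randomization probabilities and a fixed number of decision points.

\appendix

\section{Proof of Identification (Lemma~\ref{lem:identification})}
\label{app:identification}

Put $L_t^z:=\indic(A_t=zI_t)/p_t(zI_t\mid H_t)$, which is at most $1/c$. Then $\EE(L_t^z\mid H_t)=1$ and $W_t=L_t^1-L_t^0$, so $\EE(W_t\mid H_t)=0$.

Fix $\ba$ and $u\in[T]$. The event $\{\bA_{u-1}=\ba_{u-1}\}$ is determined by $H_u$. On it, consistency gives $H_u=H_u(\ba_{u-1})$, and the remaining random components of $O(\ba)$ are among those in Assumption~\ref{asu:causal}(iii) at time $u$. Hence
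\[
P\{A_u=a_u\mid O(\ba),\,\bA_{u-1}=\ba_{u-1}\}=p_u\{a_u\mid H_u(\ba_{u-1})\}.
\]
The product over $u$ is $P\{\bA_T=\ba\mid O(\ba)\}$. Thus, for measurable $g\ge0$,
\[
\EE g(O)=\sum_{\ba}\EE\Big[g\{O(\ba)\}\prod_{u=1}^Tp_u\{a_u\mid H_u(\ba_{u-1})\}\Big].
\]
By the definition of a policy, the mean of $g$ under excursion $(t,z)$ is the same sum with the $t$th factor changed to $\indic\{a_t=zI_t(\ba_{t-1})\}$. Replacing $g$ by $gL_t^z$ makes exactly this change. The trajectory of the excursion therefore has density $L_t^z$ with respect to $P_0$.

Since $\EE(L_t^z\mid S_t)=1$, the moderators $S_t^\circ$ and $S_t$ have the same law, and $\EE(Y^{t,z}\mid S_t^\circ=s)=\EE(L_t^zY\mid S_t=s)$ for almost every $s$. Subtract the case $z=0$ from the case $z=1$. \qed

\section{Proof of Asymptotic Normality (Theorem~\ref{thm:normality})}
\label{app:normality}

Using $\mu$ in place of $\mu'$ changes the estimating function by
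\[
r_\mu:=\phi(\beta^\star,\mu)-\psi=-\sum_{t=1}^T\omega(t)\,W_t\,m_t^{\mu-\mu'}f_t.
\]
Positivity gives $|W_tm_t^\mu|\le c^{-2}\,\EE\{|\mu_t(H_t,A_t)|\mid H_t\}$, so $\|W_tm_t^\mu\|\le c^{-2}\|\mu\|$ by Jensen's inequality. In particular $\|\psi\|<\infty$. As $m_t^\mu f_t$ is a function of $H_t$, Lemma~\ref{lem:identification} and the normal equations of \eqref{eq:target} give
\[
\EE\phi(\beta^\star,\mu)=\sum_{t=1}^T\omega(t)\,\EE\big[\{\tau(t,S_t)-f_t^\top\beta^\star\}f_t\big]=0.
\]
So, for every fixed outcome model $\mu$,
\begin{equation}\label{eq:centered}
\EE\psi=0,\qquad \EE r_\mu=0,\qquad \|r_\mu\|\le Cc^{-2}\|\mu-\mu'\|.
\end{equation}

The Donsker hypothesis enters only through asymptotic equicontinuity \citep[Section 2.1.2]{vdvw1996}. With $P^*$ denoting outer probability, set
\[
\rho_N(\delta,\eta):=P^*\Big\{\sup_{g,h\in\mathcal F,\ \|g-h\|<\delta}\big|\sqrt N(\PP_N-P_0)(g-h)\big|>\eta\Big\},\qquad \rho_0:=0.
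\]
If $\mathcal F$ is Donsker, then
\begin{equation}\label{eq:equicontinuity}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\rho_N(\delta,\eta)=0\quad\text{for every }\eta>0.
\end{equation}

In case (a) let $R_i:=r_{\widehat\mu}(O_i)$. In case (b) let $R_i:=r_{\widehat\mu_k}(O_i)$ for $i\in B_k$.

\begin{lem}\label{lem:remainder}
In both cases, $\sum_{i=1}^nR_i=o_P(\sqrt n)$ and $\sum_{i=1}^n|R_i|^2=o_P(n)$.
\end{lem}

\begin{proof}
We treat one coordinate at a time. Let $J\subset[n]$ be independent of the data, folds and fits, with size $|J|\pto\infty$. We claim that
\begin{equation}\label{eq:subsample}
\sum_{i\in J}R_i=o_P(\sqrt n).
\end{equation}

In case (a), condition on $J$. Because every $r_\mu$ has mean zero, $|J|^{-1/2}\sum_{i\in J}R_i$ is the empirical process of the sample $(O_i)_{i\in J}$ evaluated at $\phi(\beta^\star,\widehat\mu)-\psi$. For fixed $\delta>0$, with probability tending to one these two functions lie in $\mathcal F$ and, by \eqref{eq:centered}, are less than $\delta$ apart. Since $|J|\le n$,
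\[
P\Big(\Big|\sum_{i\in J}R_i\Big|>\eta\sqrt n\Big)\le\EE\rho_{|J|}(\delta,\eta)+o(1).
\]
Let $n\to\infty$ and then $\delta\downarrow0$, and apply \eqref{eq:equicontinuity}.

In case (b), fix $k$ and condition on $J$, the folds and $\widehat\mu_k$. The $R_i$ with $i\in J\cap B_k$ are then independent, with mean zero and variance $\|r_{\widehat\mu_k}\|^2$. By Chebyshev's inequality, \eqref{eq:centered} and bounded convergence,
\[
P\Big(\Big|\sum_{i\in J\cap B_k}R_i\Big|>\eta\sqrt n\Big)\le\EE\min\big\{1,\ \|r_{\widehat\mu_k}\|^2/\eta^2\big\}\to0.
\]
Adding the $K$ folds proves \eqref{eq:subsample}.

The first assertion is the case $J=[n]$. For the second, draw fair signs $\varepsilon_1,\ldots,\varepsilon_n$ independently of each other and of everything else, and take $J=\{i:\varepsilon_i=1\}$. By \eqref{eq:subsample},
\[
Z:=\Big(\sum_{i=1}^n\varepsilon_iR_i\Big)^2=\Big(2\sum_{i\in J}R_i-\sum_{i=1}^nR_i\Big)^2=o_P(n).
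\]
Put $Q:=\sum_iR_i^2$. Averaging over the signs alone gives $\EE_\varepsilon Z=Q$ and $\EE_\varepsilon Z^2=3Q^2-2\sum_iR_i^4\le3Q^2$. By Cauchy--Schwarz,
\[
Q/2\le\EE_\varepsilon\{Z\,\indic(Z\ge Q/2)\}\le\sqrt3\,Q\,P_\varepsilon(Z\ge Q/2)^{1/2}.
\]
So $P_\varepsilon(Z\ge Q/2)\ge1/12$ whenever $Q>0$. It follows that $P(Q>2\eta n)\le12\,P(Z>\eta n)\to0$ for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normality}]
Write $\psi_i$ and $G_i$ for the values at $O_i$. For either algorithm and every $\beta$,
\begin{equation}\label{eq:identity}
\widehat\phi_i(\beta)=\psi_i+R_i-G_i(\beta-\beta^\star).
\end{equation}
The law of large numbers gives $M_n\pto M$, so $M_n$ is invertible with probability tending to one. On that event the estimating equation has exactly one root $b$, and
\[
\sqrt n(b-\beta^\star)=M_n^{-1}\,\frac1{\sqrt n}\sum_{i=1}^n(\psi_i+R_i).
\]
The $\psi_i$ are independent, identically distributed, centered and square integrable. Lemma~\ref{lem:remainder}, the central limit theorem and Slutsky's lemma give (a) and (b).

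Now let $b_n\pto\beta^\star$. By \eqref{eq:identity}, the bound $|G_i|\le C^2$ and Lemma~\ref{lem:remainder},
\begin{equation}\label{eq:error}
e_n^2:=\frac1n\sum_{i=1}^n|\widehat\phi_i(b_n)-\psi_i|^2\le\frac2n\sum_{i=1}^n|R_i|^2+2|b_n-\beta^\star|^2\,\PP_n|G|^2\pto0.
\end{equation}
By Cauchy--Schwarz,
\[
\Big|\frac1n\sum_{i=1}^n\widehat\phi_i(b_n)\widehat\phi_i(b_n)^\top-\PP_n\psi\psi^\top\Big|\le2e_n(\PP_n|\psi|^2)^{1/2}+e_n^2\pto0.
\]
Finally $\PP_n\psi\psi^\top\pto\EE(\psi\psi^\top)$ and $M_n^{-1}\pto M^{-1}$, so $\widehat V(b_n)\pto V$.
\end{proof}

\section{Extensions}
\label{app:extensions}

\textbf{Unbounded features.} In place of $|f_t|\le C$, suppose that $\psi$ and the $f_t$ are square integrable, and that $\|r_{\widehat\mu}\|\pto0$ in case (a) or $\max_k\|r_{\widehat\mu_k}\|\pto0$ in case (b). Then (a) and (b) remain true, and $\widehat V(b_n)\pto V$ whenever $b_n-\beta^\star=O_P(n^{-1/2})$. This includes the estimators themselves.

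To see this, note that the two mean-zero identities in \eqref{eq:centered} still hold, with integrability supplied by Cauchy--Schwarz. The inequality in \eqref{eq:centered} served only to give the convergence now assumed. The one other use of $C$ was for the last term of \eqref{eq:error}, and now
\[
|b_n-\beta^\star|^2\,\PP_n|G|^2\le O_P(1)\cdot\frac{\max_i|G_i|}{n}\cdot\PP_n|G|\pto0.
\]
Here we used $P(\max_i|G_i|>\eta n)\le nP(|G|>\eta n)\to0$, which holds because $\EE|G|<\infty$.

\medskip\noindent
\textbf{Sample sizes not divisible by $K$.} If the fold sizes differ by at most one, the average of the fold means gives each observation weight $n^{-1}\{1+O(n^{-1})\}$, uniformly in $i$. The sample means of $|G_i|$, $|\psi_i+R_i|$ and $|\widehat\phi_i(b_n)|^2$ are $O_P(1)$. Each average in the proof of Theorem~\ref{thm:normality} therefore changes by $O_P(n^{-1})$, and the conclusions are unaffected.

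\end{document}
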